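# DENSITY ESTIMATION FROM THE SPACED ORDER STATISTICS OF MANY SAMPLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wahba's polynomial algorithm estimates a density from every $k$th order statistic of a sample of size $n$. We ask what can be learned when $M$ independent samples have each been reduced in this way. The common density is assumed to be bounded above and away from zero on $[0,1]$, with a bounded continuous $m$th derivative. The loss is squared error at an interior point.

For large $n$ and $k\le\sqrt n$, the minimax risk is found up to constant factors for every $M$. As $M$ grows it passes through the four rates

$$(Mn)^{-\frac{2m}{2m+1}},\qquad (k/n)^{2m},\qquad (Mn^2k^{-3/2})^{-\frac m{m+1}},\qquad (Mn/k)^{-\frac{2m}{2m+1}} .$$

If $k$ has the order $n^{2m/(2m+1)}$ which Wahba prescribes for one sample, then as many as $\exp(cn^{(2m-1)/(2m+1)})$ samples give no better rate than one.

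The best rate is also found when each sample reports $\ell\ge2$ order statistics whose ranks are chosen freely in advance. In the third range above, even spacing needs on the order of $\sqrt k$ times as many samples as the best choice.

## 1. INTRODUCTION AND SUMMARY

Let $M$ independent samples, each of size $n$, be drawn from an unknown density $f$. Let $r_1<r_2<\cdots$ be the integers of $[1,n]$ in a given residue class modulo $k$. Each sample reports only its order statistics $t_1<t_2<\cdots$ of these ranks. We wish to estimate $f(x)$.

For $M=1$, Wahba [12] showed that local polynomial interpolation through these points has mean square error $O(n^{-2m/(2m+1)})$ when $f$ is bounded away from zero, $f$ has $m$ bounded derivatives, and $k$ is of order $n^{2m/(2m+1)}$. So the remaining observations can be discarded at no cost in rate. Our question is whether this remains so if further samples arrive later. The order statistics of different samples fall at different places, and together they may resolve detail finer than the spacing of any one of them.

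Fix an integer $m\ge1$, numbers $0<\lambda<1<\Lambda$ and $\Gamma>0$, and a point $x\in(0,1)$. Let $\mathcal F$ be the class of densities $f\in C^m[0,1]$ with $\lambda\le f\le\Lambda$ and $|f^{(m)}|\le\Gamma$. The letters $c,C$ denote positive constants depending only on $m,\lambda,\Lambda,\Gamma,x$, and $a\asymp b$ means $ca\le b\le Ca$. Put

$$R=\inf_{\hat f}\ \sup_{f\in\mathcal F}E(\hat f-f(x))^2,$$

where the infimum is over all estimates based on the reports. Write

$$\delta=\frac kn,\qquad \sigma=\frac{\sqrt k}n,\qquad \kappa=\frac{k^2}n,\qquad R_0=(Mn)^{-\frac{2m}{2m+1}},$$

$$\rho=\min\left\{\Big(\frac{\delta\sigma}M\Big)^{\frac m{m+1}},\ \Big(\frac\delta M\Big)^{\frac{2m}{2m+1}}\right\}.$$

Thus $\delta$ and $\sigma$ are the orders of the mean and standard deviation of a spacing, and $R_0$ is the rate for the unreduced data.

**Theorem 1.** *There is $c_0>0$ such that, for $1\le k\le c_0n$ and all $M\ge1$,*

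$$c\big[R_0+\min\{\delta^{2m},e^{c\kappa}\rho\}\big]\ \le\ R\ \le\ C\big[R_0+\min\{\delta^{2m},e^{C\kappa}\rho\}\big].\tag{1.1}$$

When $k\le\sqrt n$ the two sides have the same order. With $M_0=(n/k)^{2m}/k$, the result then reads as follows.

| Number of samples | Order of $R$ |
|---|---|
| $M\le M_0$ | $(Mn)^{-2m/(2m+1)}$ |
| $M_0\le M\le k^{1/2}M_0$ | $(k/n)^{2m}$ |
| $k^{1/2}M_0\le M\le k^{m+3/2}M_0$ | $(Mn^2k^{-3/2})^{-m/(m+1)}$ |
| $M\ge k^{m+3/2}M_0$ | $(Mn/k)^{-2m/(2m+1)}$ |

In the first range the reduction costs nothing in rate, and in the second, additional samples gain nothing. In the last, a reported order statistic is worth about one ordinary observation.

Since $\rho\ge1/(Mn^2)$, the two sides of (1.1) also agree when $\kappa\ge C\log(Mn)$, and then $R\asymp R_0+\delta^{2m}$. In particular, for $k=\lceil n^{2m/(2m+1)}\rceil$ and large $n$,

$$R\asymp n^{-\frac{2m}{2m+1}}\qquad\text{for all }1\le M\le\exp\big(cn^{\frac{2m-1}{2m+1}}\big).\tag{1.2}$$

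Between $k=\sqrt n$ and $k=C\sqrt{n\log(Mn)}$ the bounds differ through the constant multiplying $\kappa$, which we do not determine.

Now let each sample report $\ell$ order statistics of arbitrary ranks. The ranks may vary with the sample, but are fixed before any data are seen. Let $R^*$ be the smallest minimax risk over all such choices.

**Theorem 2.** *For $2\le\ell\le n$ and all $M\ge1$,*

$$R^*\asymp R_0+(M\ell)^{-2m}+\min\Big\{(Mn\ell)^{-\frac m{m+1}},\ (M\ell)^{-\frac{2m}{2m+1}}\Big\}.\tag{1.3}$$

With $\ell\asymp n/k$, this replaces $k^{-3/2}$ by $k^{-1}$ in the third row of the table.

The lower bounds rest on the following inequality.

**Theorem 3.** *Let $1+\phi$ be a density on $[0,1]$ with $|\phi|\le\frac12$, and let $\Phi(u)=\int_0^u\phi$. Let $P_0$ and $P_\phi$ be the laws of the order statistics $U_1,\dots,U_\ell$ of any fixed ranks $r_1<\dots<r_\ell$, in a sample of size $n$ from the densities $1$ and $1+\phi$. Put $U_0=0$, $U_{\ell+1}=1$, $r_0=0$, $r_{\ell+1}=n+1$. Then the Kullback–Leibler divergence satisfies*

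$$\mathrm{KL}(P_0\|P_\phi)\le E_0\left[\sum_{j=1}^\ell\phi(U_j)^2+\sum_{j=1}^{\ell+1}(r_j-r_{j-1}-1)\Big(\frac{\Phi(U_j)-\Phi(U_{j-1})}{U_j-U_{j-1}}\Big)^2\right].\tag{1.4}$$

For evenly spaced ranks, the second sum is small when $\Phi$ is nearly periodic with period $\delta$. The perturbation which gives the third rate is accordingly a long row of narrow bumps. It changes the mean lengths of the spacings very little, and the matching estimate makes use of their variances as well.

For one complete sample, optimal pointwise rates are due to Farrell [3] and Wahba [13]. Parametric likelihoods for reported quantiles are studied in [1] and [7], and density estimation from ranked set samples in [2]. Recovering a distribution by inverting the law of an order statistic, as we do in Section 2.3, is standard in work on auctions; see Menzel and Morganti [6]. The loss of periodic components under averaging over intervals of one length is familiar from boxcar deconvolution [4].

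The closest rate result known to us is that of Yuan, Guo and Huang [14], in which each sample sends $\ell$ freely chosen bits. They find the minimax integrated risk up to logarithmic factors. Their rate has the form (1.3), apart from a term involving $2^\ell$. Their theorem does not apply here, since an order statistic is a real number and cannot be freely encoded. We know of no earlier determination of the rates (1.1) or (1.3) for order statistics.

## 2. THE ALGORITHMS AND THE UPPER BOUNDS

### 2.1. Preliminaries

The constant $c_0$ is taken as small as needed, so $n\ge1/c_0$ is large. We write $a\preceq b$ for $a\le Ce^{C\kappa}b$. In this section and the Appendix, $\|\cdot\|_q$ is the $L_q$ norm of a random variable, and constants may depend on $q$. Sums of independent centered variables are bounded by Rosenthal's inequality [9]:

$$E\Big|\sum X_a\Big|^q\le C_q\Big\{\sum E|X_a|^q+\Big(\sum EX_a^2\Big)^{q/2}\Big\},\qquad q\ge2 .$$

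Let $F$ be the c.d.f. of $f$, and put

$$\mathcal I=[\tfrac x2,\tfrac{1+x}2],\qquad \mathcal I'=[x,\tfrac{1+3x}4],\qquad \gamma=\tfrac\lambda4\min(x,1-x).$$

Then $2\gamma\le F\le1-2\gamma$ on $\mathcal I$. Let $\Theta=-\log(1-F)$ and $\theta=\Theta'=f/(1-F)$. We have $\theta\ge\lambda$ on $[0,1)$. On $\mathcal I$, the function $\theta$ and its first $m$ derivatives are bounded by $C$.

It suffices to estimate $\theta(x)$. Indeed, reflection of $[0,1]$ preserves $\mathcal F$ and the even spacing of the ranks, so the same procedure estimates $\theta^-=f/F$ at $x$, and

$$1/f=1/\theta+1/\theta^- .$$

Both estimates are truncated to $[\lambda,\Lambda/(2\gamma)]$. An exceptional event, on which they may be defined arbitrarily, then adds at most $C$ times its probability to the risk.

Put $S_j=\Theta(t_j)$. By Rényi's representation [8],

$$\Delta_j=S_j-S_{j-1}=\sum_{r=r_{j-1}}^{r_j-1}\frac{\mathcal E_r}{n-r},\qquad j\ge2,\tag{2.1}$$

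where the $\mathcal E_r$ are standard exponential variables, independent of each other and of $S_1$. The mean $\mu_j$ and variance $v_j$ of $\Delta_j$ are therefore known. Let $Z_j=\Delta_j-\mu_j$. Call $j\ge2$ *regular* if $r_j\le(1-\gamma/2)n$. For regular $j$,

$$\delta\le\mu_j\le C\delta,\qquad \sigma^2\le v_j\le C\sigma^2,\qquad \|Z_j\|_q\le C\sigma.\tag{2.2}$$

Let $\beta_j$ be the $\mathrm{Beta}(r_j,n+1-r_j)$ density, which is the density of $F(t_j)$, and let $w=\sum_j\beta_j$. Let $d(u)$ be the distance from $nu$ to the residue class of the ranks. The next lemma, like Lemmas 2 and 3, is proved in the Appendix.

**Lemma 1.** *For $\gamma\le u\le1-\gamma$ and $q\ge0$,*

$$\sum_j\Big(1+\frac{|r_j-nu|}{\sqrt n}\Big)^q\beta_j(u)\le C\,\frac{1+\sqrt\kappa}\delta\,e^{-c\,d(u)^2/n},\tag{2.3}$$

$$\sum_{j:\,|r_j-nu|\le\gamma n/2}\beta_j(u)\ge\frac c\delta\,e^{-C\kappa}.\tag{2.4}$$

Finally, fix a $C^\infty$ kernel $K$ supported in $[0,1]$, with $\int K=1$ and $\int z^iK(z)\,dz=0$ for $1\le i<m$. Put $K_h(y)=h^{-1}K((y-x)/h)$.

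### 2.2. A pooled polynomial algorithm

We allow incomplete reports here, for use in Theorem 2.

**Proposition 1.** *Suppose that each pair $(t_{j-1},t_j)$ is reported by at least $L\ge1$ samples, designated in advance. Then $f(x)$ can be estimated with risk at most $C\{\delta^{2m}+(Ln)^{-2m/(2m+1)}\}$.*

*Proof.* Keep exactly $L$ reports of each pair with $j$ regular. We shall choose a small constant $\alpha$, and then a large constant $C_0$. Dependence on $\alpha$ is shown by a subscript. Put

$$h=\max\{C_0\delta,(Ln)^{-1/(2m+1)}\},$$

$$y_\nu=x+\nu h,\qquad I_\nu=[y_\nu,y_\nu+\alpha h],\qquad 0\le\nu<m.$$

We may assume that $h$ is below a small constant, since otherwise the claim is trivial.

Let $\Sigma_\nu$ denote summation over the kept pairs, from all samples, with $t_{j-1}\in I_\nu$. The estimate of $\theta(x)$ is $p(x)$, where $p$ is the polynomial of degree less than $m$ satisfying

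$$\Sigma_\nu\int_{t_{j-1}}^{t_j}p=\Sigma_\nu\,\mu_j,\qquad0\le\nu<m.\tag{2.5}$$

Wahba's algorithm matches the integrals of a polynomial over single spacings. In (2.5) such equations are added before they are solved.

Call a pair *long* if $t_j-t_{j-1}>\alpha h$, and *short* otherwise. Define

$$N_\nu=\Sigma_\nu1,\qquad D_\nu=\Sigma_\nu(t_j-t_{j-1}),\qquad W_\nu=\Sigma_\nu Z_j,$$

$$T_\nu=\Sigma_\nu\,\Delta_j(1+\Delta_j/h)^m\,1\{\text{long}\}.$$

**Lemma 2.** *If $C_0$ is large enough, depending on $\alpha$, then $EW_\nu^2\le C(Lh)^2h^{2m}$. Outside an event of probability at most $C_\alpha h^{2m}$, for every $\nu$,*

$$\delta N_\nu\ge\lambda\alpha Lh/8,\qquad|W_\nu|\le\alpha^2Lh,\qquad T_\nu\le\alpha^2Lh.\tag{2.6}$$

Suppose that (2.6) holds. We have $\delta N_\nu-|W_\nu|\le\Sigma_\nu\Delta_j\le CD_\nu+T_\nu$. For small $\alpha$ it follows that

$$D_\nu\ge c\alpha Lh,\qquad T_\nu\le C\alpha D_\nu.$$

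For a polynomial $P$ of degree less than $m$, put $|P|_*=\max_\nu|P(y_\nu)|$. Lagrange's formula gives

$$|P(y)-P(y_\nu)|\le C|P|_*\,z(1+z)^{m-1},\qquad z=|y-y_\nu|/h.$$

On a short pair $z\le2\alpha$, and for every pair $t_j-t_{j-1}\le\Delta_j/\lambda$. Hence

$$\Big|\Sigma_\nu\int_{t_{j-1}}^{t_j}P-P(y_\nu)D_\nu\Big|\le C|P|_*(\alpha D_\nu+T_\nu)\le\tfrac12|P|_*D_\nu,$$

once $\alpha$ is fixed small enough. Therefore

$$|P|_*\le2\max_\nu\frac1{D_\nu}\Big|\Sigma_\nu\int_{t_{j-1}}^{t_j}P\Big|,\tag{2.7}$$

and (2.5) has a unique solution.

Let $p_0$ be the Taylor polynomial of $\theta$ at $x$ of degree $m-1$. The integral of $\theta-p_0$ over a short pair is at most $Ch^m(t_j-t_{j-1})$ in absolute value. Over a long pair it is at most $C\Delta_j(h+\Delta_j)^m$. This is true even if $t_j\notin\mathcal I$, for then $\Delta_j\ge c$ and the integral is bounded by $\Delta_j+C$.

By (2.5), $\Sigma_\nu\int(\theta-p)=W_\nu$. Applying (2.7) to $p_0-p$ gives

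$$|\theta(x)-p(x)|\le Ch^m+C_\alpha\max_\nu|W_\nu|/(Lh).$$

Lemma 2 now bounds the risk by $Ch^{2m}$. ∎

### 2.3. Inversion of the pooled counts

In Sections 2.3 and 2.4 every sample reports all the $t_j$. Let $\hat G(y)$ be the average over the samples of $\#\{j:t_j\le y\}$. Its mean is $G(y)=\Omega(F(y))$, where $\Omega(u)=\int_0^uw$ is known.

Define $V(z)=-\log(1-\Omega^{-1}(z))$ on $\Omega([\gamma,1-\gamma])$, and continue $V$ linearly to a $C^1$ function on the line. Then $\Theta=V\circ G$ on $\mathcal I$. For $y\in\mathcal I'$, put

$$\tilde\Theta(y)=\int K(z)\,V(\hat G(y+hz))\,dz,\qquad \tilde\theta=\tilde\Theta',\qquad e=\tilde\Theta-\Theta.\tag{2.8}$$

**Lemma 3.** *If $\delta/M\le h\le\delta$, then for $y\in\mathcal I'$ and $q\ge2$,*

$$\|e'(y)\|_q+h\|e''(y)\|_q\preceq h^m+\Big(\frac\delta{Mh}\Big)^{1/2}.$$

Write

$$h_1=(\delta\sigma/M)^{1/(2m+2)},\qquad h_2=(\delta/M)^{1/(2m+1)},$$

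so that $\rho=\min(h_1,h_2)^{2m}$. Proposition 1 with $L=M$, together with Lemma 3 for $h=h_2$ when $h_2\le\delta$, gives

$$R\le C\big[R_0+\min\{\delta^{2m},e^{C\kappa}h_2^{2m}\}\big].\tag{2.9}$$

### 2.4. Correction by the means and variances of the spacings

**Proposition 2.** *There is $c_1>0$ such that, if $k\le n^{3/5}$ and $\sigma\le h_1\le c_1\delta$, then $R\preceq h_1^{2m}$.*

*Proof.* Put $h=h_1$, $J=\lfloor h/\sigma\rfloor$ and $\varepsilon=\sqrt J\,h^m$. Since $M=\delta\sigma h^{-2m-2}$, we have

$$J\sigma\le h\le2J\sigma,\qquad J^2h\le\kappa,\qquad J\delta\le n^{-1/10},$$

$$\frac\delta{Mh}\le2\varepsilon^2,\qquad \sqrt n\le\frac{Mh}\delta\le M\le n^{2m+2}.\tag{2.10}$$

Form (2.8) from $\lfloor M/2\rfloor$ of the samples, and call it the *pilot*. By Lemma 3 its error is $\preceq\varepsilon$. The other samples will be used to remove the factor $\sqrt J$.

*Selection of samples.* Divide $[x,x+h)$ into $J$ equal bins. In each remaining sample let $\tau$ be the first $j$ with $t_j\ge x$. Assign the sample to a bin if $t_\tau$ lies in that bin and $r_\tau\le(1-\gamma)n$. The indices $\tau+1,\dots,\tau+J$ are then regular.

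Given a value of $t_j$ in $[x,x+h)$, the expected number of observations in $[x,t_j)$ is at most $n\Lambda h/(2\gamma)$. This is at most $k/2$ if $c_1$ is small. By Markov's inequality, $\tau=j$ with conditional probability at least $\frac12$. It follows from (2.4) that a sample is assigned to any given bin with probability at least

$$\pi=ce^{-C\kappa}\sigma/\delta .$$

By (2.10), $1/(M\pi)\preceq J^2h^{2m}\preceq h$. If $M\pi<8$, then $1\preceq h$ and the proposition is trivial. Otherwise put $N=\lfloor M\pi/8\rfloor$, so that

$$1/N\preceq J^2h^{2m}.\tag{2.11}$$

By Chernoff's bound, every bin receives at least $2N$ samples, except with probability at most

$$Je^{-M\pi/16}\le CJ(M\pi)^{-2m-1}\preceq h^{2m}.$$

Keep the first $2N$ samples of each bin and arrange them in $N$ couples. From now on we condition on the assignments. The kept samples are then independent of one another and of the pilot, and each has the law of a sample conditioned on its bin.

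*Position of the later order statistics.* In a kept sample, abbreviate $S_{\tau+i}$, $Z_{\tau+i}$, $v_{\tau+i}$ to $S_i$, $Z_i$, $v_i$. Since $\tau$ is a stopping time, $Z_1,\dots,Z_J$ are independent and centered given $(\tau,t_\tau)$.

Let $r_{j_0}$ be the rank nearest to $nF(x)$. Integrate (2.3) over the image of the bin under $F$, and divide by $\pi$. Since $nh\le k\preceq\sqrt n$, this gives $\|r_\tau-r_{j_0}\|_q\preceq\sqrt n$. By (2.1),

$$|\mu_{\tau+i}-\mu_{j_0+i}|\le Ck\,|r_\tau-r_{j_0}|/n^2 .$$

The sum of these differences over $i\le J$ has norm $\preceq Jkn^{-3/2}=\sigma\sqrt J\sqrt{J\delta}$. Put $s_0=0$ and $s_i=\mu_{j_0+1}+\dots+\mu_{j_0+i}$. For every $y$ in the bin of the sample, we obtain

$$\|S_i-\Theta(y)-s_i\|_q\preceq\sigma\sqrt J,\qquad0\le i\le J.\tag{2.12}$$

*Residuals.* Define the observable quantities

$$\xi_i=\tilde\Theta(t_{\tau+i})-\tilde\Theta(t_{\tau+i-1})-\mu_{\tau+i},\qquad1\le i\le J.$$

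Let $\Psi=e\circ\Theta^{-1}$ on $\Theta(\mathcal I')$, continued linearly to a $C^1$ function on the line. Provided that $t_{\tau+J}\in\mathcal I'$,

$$\xi_i=Z_i+\Psi(S_i)-\Psi(S_{i-1}).\tag{2.13}$$

If $t_{\tau+J}\notin\mathcal I'$, then $S_J-S_0\ge c$. But $\|S_J-S_0\|_q\le CJ\delta\le Cn^{-1/10}$. Taking $q$ large and using $M\le n^{2m+2}$, we see that this happens in some kept sample with probability at most $Cn^{-2m}\le Ch^{2m}$. We may therefore analyze the estimate with (2.13) as the definition of $\xi_i$.

Lemma 3 gives $\|\Psi'(s)\|_q\preceq\varepsilon$ and, away from the two junction points, $\|\Psi''(s)\|_q\preceq\varepsilon/h$. Let $(S,S')$ be any random variables independent of the pilot. Minkowski's inequality, applied conditionally on them, gives

$$\|\Psi(S)-\Psi(S')\|_q+h\|\Psi'(S)-\Psi'(S')\|_q\preceq\varepsilon\|S-S'\|_q .\tag{2.14}$$

For distances of the size in (2.12), the right side is $\preceq\varepsilon\sigma\sqrt J=J\sigma h^m\le h^{m+1}$.

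*Two statistics.* Mark the second sample of a couple by a star, and put $\bar v_i=v_i+v_i^*$. For each couple define

$$A=\frac1{2J}\sum_{i=1}^J\Big[\frac{(\xi_i-\xi_i^*)^2}{\bar v_i}-1\Big],\qquad B=\frac1J\sum_{i=1}^J(\xi_1+\dots+\xi_i).$$

Let $H(y)=J^{-1}\sum_{i=1}^J\Psi(\Theta(y)+s_i)$. We claim that, for every $y$ in the bin of the couple,

$$\Big\|A-\frac{H'(y)}{\theta(y)}-A^0\Big\|_4\preceq h^m,\qquad\|B-H(y)+e(y)-B^0\|_4\preceq h^{m+1}.\tag{2.15}$$

Here $A^0$ and $B^0$ are functions of the couple and the pilot, do not depend on $y$, have mean zero given the pilot, and satisfy

$$\|A^0\|_4\preceq J^{-1/2},\qquad\|B^0\|_4\preceq hJ^{-1/2}.\tag{2.16}$$

For $B$, take $B^0=J^{-1}\sum_i(Z_1+\dots+Z_i)$. Its norm is at most $C\sigma\sqrt J\le ChJ^{-1/2}$. Also

$$B-B^0=J^{-1}\sum_i\Psi(S_i)-\Psi(S_0),$$

so the claim follows from (2.12) and (2.14).

For $A$, write $\xi_i-\xi_i^*=Y_i+Q_i$, where $Y_i=Z_i-Z_i^*$ and

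$$Q_i=[\Psi(S_i)-\Psi(S_i^*)]-[\Psi(S_{i-1})-\Psi(S_{i-1}^*)].$$

The two samples share a bin, so (2.12) and (2.14) give $\|Q_i\|_q\preceq J\sigma h^m$. Now

$$A=\frac1{2J}\sum_i\Big(\frac{Y_i^2}{\bar v_i}-1\Big)+\frac1J\sum_i\frac{Y_iQ_i}{\bar v_i}+\frac1{2J}\sum_i\frac{Q_i^2}{\bar v_i}.$$

The first term is centered and has norm at most $CJ^{-1/2}$. By (2.10), the second has norm $\preceq Jh^m\preceq J^{-1/2}$, and the third has norm $\preceq J^2h^{2m}\preceq h^m$. Let $A^0$ be the sum of the first two terms, less its conditional mean given the pilot.

It remains to compute that mean. Let $E'$ denote expectation given the pilot, the indices $\tau,\tau^*$, and both sequences up to step $i-1$. Independence gives

$$E'Y_iQ_i=E'Z_i\Psi(S_i)+E'Z_i^*\Psi(S_i^*).$$

Since $S_i-Z_i$ is fixed under $E'$,

$$E'Z_i\Psi(S_i)=E'\Big[Z_i^2\int_0^1\Psi'(S_i-zZ_i)\,dz\Big],$$

and the same holds with stars. Replace the integrand by $\Psi'(\Theta(y)+s_i)$. By (2.12) and (2.14), this changes it by $\preceq h^m$ in $L_8$. Hence $E'Y_iQ_i/\bar v_i$ differs from $\Psi'(\Theta(y)+s_i)$ by $\preceq h^m$ in $L_4$. The average of these last quantities over $i$ is $H'(y)/\theta(y)$. This proves (2.15) and (2.16).

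*The estimate.* Let $\bar A(y)$ and $\bar B(y)$ be the averages of $A$ and $B$ over the $N$ couples in the bin containing $y$. Put

$$\hat\theta=\int K_h\,\tilde\theta\,(1-\bar A)-\int K_h'\,\bar B.\tag{2.17}$$

Integration by parts gives $\int K_he'=\int K_hH'+\int K_h'(H-e)$. Thus

$$\hat\theta-\int K_h\theta=\int K_h(H'-\tilde\theta\bar A)+\int K_h'(H-e-\bar B).$$

Substitute (2.15). We have $\|\tilde\theta(y)\|_4\preceq1$. Moreover $H'-\tilde\theta H'/\theta=-e'H'/\theta$, which has $L_2$ norm $\preceq\varepsilon^2\preceq h^m$ at each $y$. Up to an error of $L_2$ norm $\preceq h^m$, what remains is

$$-\frac1N\sum_{\text{couples}}\Big(A^0\int_{\text{bin}}K_h\tilde\theta+B^0\int_{\text{bin}}K_h'\Big).$$

Given the pilot, the $JN$ summands are independent and centered. By (2.16) each has $L_2$ norm $\preceq J^{-3/2}$. The whole expression therefore has second moment $\preceq1/(NJ^2)$, which is $\preceq h^{2m}$ by (2.11). Finally, $|\int K_h\theta-\theta(x)|\le Ch^m$. ∎

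### 2.5. The upper bounds in Theorems 1 and 2

For Theorem 1 we must show that (2.9) also holds with $h_1$ in place of $h_2$. If $h_1>c_1\delta$, this follows from Proposition 1. Suppose then that $h_1\le c_1\delta$, and note that

$$h_2^{2m+1}=(h_1/\sigma)\,h_1^{2m+1}.$$

If $h_1<\sigma$, then $h_2<h_1$. If $k>n^{3/5}$, then $h_1/\sigma\le n\le\kappa^5$, so $h_2\preceq h_1$. In either case (2.9) suffices. The remaining case is Proposition 2. This establishes the upper bound in (1.1).

For Theorem 2, let $h^{2m}$ be the largest of the three terms in (1.3). We may assume that $h$ is below a small constant.

Suppose first that $M\ell\le n^{2m+1}$. The minimum in (1.3) is then its first entry, and $h\ge1/n$. Take the ranks in a residue class modulo $k=\lceil2nh\rceil$. They form fewer than $n/k$ consecutive pairs. These pairs can be covered by $a=\lceil1/(h\ell)\rceil$ blocks, each consisting of at most $\ell$ successive ranks of the class. Since $h\ge1/(M\ell)$, we have $a\le M$. Assign each block to

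$$L=\lfloor M/a\rfloor\ge\tfrac14M\min(1,h\ell)$$

samples. Then $\delta\le3h$, and

$$Lnh^{2m+1}\ge\tfrac14\min(Mnh^{2m+1},Mn\ell h^{2m+2})\ge\tfrac14.$$

Proposition 1 gives $R^*\le Ch^{2m}$.

Suppose next that $M\ell>n^{2m+1}$, so that $h=(M\ell)^{-1/(2m+1)}<1/n$. Partition all $n$ ranks into $a=\lceil n/\ell\rceil$ blocks of size at most $\ell$. Assign each block to $L=\lfloor M/a\rfloor\ge M\ell/(4n)$ samples. Estimate $f(x)$ by $(Ln)^{-1}\sum K_h(t)$, summed over these reports.

The mean of this estimate is $\int K_hf$. Its variance is at most

$$\frac L{(Ln)^2}\,E\Big(\sum_{i=1}^n|K_h(X_i)|\Big)^2\le\frac C{Lnh}\le Ch^{2m},$$

where $X_1,\dots,X_n$ is one complete sample. This establishes the upper bound in (1.3).

## 3. THE INFORMATION THEOREM AND THE LOWER BOUNDS

### 3.1. Proof of Theorem 3

Let $g_j=r_j-r_{j-1}$, and let $\bar\phi_j$ be the average of $\phi$ over $[U_{j-1},U_j]$. The joint density of order statistics gives

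$$\frac{dP_\phi}{dP_0}=\prod_{j=1}^\ell(1+\phi(U_j))\prod_{j=1}^{\ell+1}(1+\bar\phi_j)^{g_j-1}.\tag{3.1}$$

Apply the inequality $-\log(1+z)\le-z+z^2$, valid for $|z|\le\frac12$, to each factor.

Under the uniform law, given the $U_j$, the unreported observations are uniform within their spacings. Therefore

$$\sum_j\phi(U_j)+\sum_j(g_j-1)\bar\phi_j=E_0\Big[\sum_{i=1}^n\phi(X_i)\ \Big|\ U_1,\dots,U_\ell\Big],$$

which has mean zero. The quadratic terms give (1.4). ∎

### 3.2. The perturbations

We use Le Cam's two-point bound [10, Section 2.2 and Theorem 2.2]. If the laws of the data under $f_0,f_1\in\mathcal F$ have divergence at most $C$, or total variation distance at most $\frac12$, then the minimax risk is at least $c\,(f_1(x)-f_0(x))^2$.

Let $\omega$ be a smooth function which equals 1 on $\mathcal I$ and vanishes at 0 and 1. Let $c_2$ be a small constant. For $|u_0-x|\le c_2$, put

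$$F_0(y)=y+(u_0-x)\,\omega(y).$$

Its density $f_0$ belongs to $\mathcal F$ and equals 1 on $\mathcal I$, and $F_0(x)=u_0$.

Fix a smooth function $\chi$ supported in $[-\frac18,\frac18]$, with $\chi'(0)>0$ and with sufficiently small derivatives up to order $m+1$. For an integer $J\ge1$, put

$$\Phi(u)=h^{m+1}\sum_{|i|<J}\Big(1-\frac{|i|}J\Big)\chi\Big(\frac{u-u_0-i\delta}h\Big),\qquad\phi=\Phi'.\tag{3.2}$$

We require either that $J=1$ and $h\le c_2$, or that $h\le\delta$ and $J\delta\le c_2$. The bumps are then disjoint. The function $F_1=F_0+\Phi\circ F_0$ has a density $f_1\in\mathcal F$, and

$$f_1(x)-f_0(x)=\chi'(0)h^m.$$

After the data are transformed by $F_0$, the two densities become $1$ and $1+\phi$, so Theorem 3 applies. With $\|\cdot\|$ denoting the norm of $L_2(du)$,

$$\|\phi\|^2\le CJh^{2m+1},\qquad\|\Phi(\cdot+\delta)-\Phi\|^2\le Ch^{2m+3}/J.\tag{3.3}$$

The second bound holds because the difference consists of $2J$ bumps with coefficients $\pm1/J$.

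For $J=1$, even the complete data have divergence at most $Mn\|\phi\|^2$. Taking $h=c_2(Mn)^{-1/(2m+1)}$ gives the lower bound $cR_0$ in both theorems.

### 3.3. The lower bound in Theorem 1

Choose $u_0$ within $\delta$ of $x$, so that $nu_0$ is midway between two successive ranks. Let $h\le\delta$ and $J\delta\le c_2$. We show that the divergence for one sample satisfies

$$\mathrm{KL}\le Ce^{-c\kappa}\,\frac{h^{2m+1}}\delta\Big(J+\frac{h^2}{\sigma^2J}\Big).\tag{3.4}$$

On the support of $\Phi$ we have $d(u)\ge3k/8$. By (2.3), the first sum in (1.4) has expectation

$$\int\phi^2w\le Ce^{-c\kappa}Jh^{2m+1}/\delta.$$

For the second sum, consider an inner spacing $\zeta=U_j-U_{j-1}$. It has the $\mathrm{Beta}(k,n+1-k)$ law. Chernoff's bounds for the binomial distribution give

$$P(|\zeta-\delta|>z)\le2\exp\Big\{-\frac{(nz)^2}{2(k+nz)}\Big\}.\tag{3.5}$$

In particular $E(\zeta-\delta)^4\le C\sigma^4$, and $P(\zeta>c_2)\le2e^{-cn}$.

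The two end spacings are stochastically no larger than $\zeta$, and they contribute nothing unless they exceed $c_2$. All the spacings which exceed $c_2$ together contribute at most

$$Cne^{-cn}h^{2m+2}\le Ce^{-c\kappa}h^{2m+1}.$$

It remains to treat inner spacings with $\zeta\le c_2$. Given $\zeta$, the ratio $U_{j-1}/(1-\zeta)$ is distributed as the order statistic of rank $r_{j-1}$ among $n-k$ uniform variables. The conditional densities of $U_{j-1}$ at $u$, summed over $j$, therefore equal

$$w^*(u,\zeta)=\frac1{1-\zeta}\,w_{n-k}\Big(\frac u{1-\zeta}\Big),$$

where $w_{n-k}$ is the function $w$ for sample size $n-k$.

Only those $u$ matter for which $u$ or $u+\zeta$ is in the support of $\Phi$. For them $u/(1-\zeta)\in[\gamma,1-\gamma]$, so (2.3) gives $w^*\le C(1+\sqrt\kappa)/\delta$.

If in addition $|\zeta-\delta|\le\delta/16$, then $d(u)\ge5k/16$, and $(n-k)u/(1-\zeta)$ is within $k/16$ of $nu$. In that case (2.3) gives $w^*\le Ce^{-c\kappa}/\delta$. The opposite case has probability at most $2e^{-ck}\le2e^{-c\kappa}$, by (3.5). Hence, with the supremum taken over the $u$ that matter,

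$$\Big(E\Big[\sup_uw^*(u,\zeta)^2;\ \zeta\le c_2\Big]\Big)^{1/2}\le Ce^{-c\kappa}/\delta.\tag{3.6}$$

Next we have

$$\frac k{\zeta^2}\|\Phi(\cdot+\zeta)-\Phi\|^2\le Ch^{2m+1}\Big\{\frac{h^2}{\sigma^2J}+J\,\frac{(\zeta-\delta)^2}{\sigma^2}\Big\}.\tag{3.7}$$

For $\zeta\ge\delta/2$, this follows from (3.3), the identity $k/\delta^2=\sigma^{-2}$, and the inequality

$$\|\Phi(\cdot+\zeta)-\Phi\|\le\|\Phi(\cdot+\delta)-\Phi\|+|\zeta-\delta|\,\|\phi\|.$$

For $\zeta<\delta/2$, the left side of (3.7) is at most $k\|\phi\|^2\le4(\zeta-\delta)^2\sigma^{-2}\|\phi\|^2$.

The remaining contribution to (1.4) is at most the expectation, over $\zeta\le c_2$, of $\sup_uw^*$ times the left side of (3.7). The Cauchy–Schwarz inequality and (3.6) now give (3.4).

If $k\le n^{3/5}$, take $J=\lceil h/\sigma\rceil$. This is allowed, since $J\delta\le2n^{-1/10}$. If $k>n^{3/5}$, take $J=1$, and absorb the factor $1+h^2/\sigma^2\le2n\le2\kappa^5$ into the exponential. In both cases the divergence for all $M$ samples is at most

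$$Ce^{-c_3\kappa}\,\frac{Mh^{2m+1}}\delta\Big(1+\frac h\sigma\Big)$$

for a constant $c_3>0$. This is bounded by a constant when $h^{2m}=\min\{\delta^{2m},e^{c_3\kappa/2}\rho\}$. The proof of Theorem 1 is complete. ∎

### 3.4. The lower bound in Theorem 2

Fix any choice of ranks. Take $J=1$ in (3.2), and average over $u_0$ uniform on $[x-c_2,x+c_2]$. The law of the $U_j$ under $P_0$ does not depend on $u_0$.

For fixed $U_j$, the average of $\phi(U_j)^2$ is at most $Ch^{2m+1}$. For a fixed spacing of length $\zeta$, the average of $\bar\phi_j^2$ is at most

$$C\zeta^{-2}\|\Phi(\cdot+\zeta)-\Phi\|^2\le C\zeta^{-2}\cdot\zeta\|\phi\|\cdot2\|\Phi\|\le Ch^{2m+2}/\zeta.$$

A spacing with rank difference $g\ge2$ satisfies $E[(g-1)/\zeta]=n$. By Theorem 3, there is therefore a $u_0$ for which the total divergence is at most

$$CM\ell\,(h^{2m+1}+nh^{2m+2}).$$

This is bounded for $h=c_2\min\{(Mn\ell)^{-1/(2m+2)},(M\ell)^{-1/(2m+1)}\}$, which gives the last term of (1.3).

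Finally take $h=c/(M\ell)$ with $c$ small. By the same averaging, there is a $u_0$ such that, with probability at least $\frac12$ under $f_0$, no reported $U_j$ lies in the support of $\Phi$. On that event the likelihood ratio (3.1) equals 1 for every sample. The total variation distance is thus at most $\frac12$, which gives the term $(M\ell)^{-2m}$. The proof of Theorem 2 is complete. ∎

## APPENDIX

We prove here the three lemmas of Section 2.

**Proof of Lemma 1.** We have $\beta_j(u)=nP\{\mathrm{Bin}(n-1,u)=r_j-1\}$. Put $z_j=(r_j-nu)/\sqrt n$.

Suppose that $|r_j-nu|\le\gamma n/2$. Stirling's formula gives $\beta_j(u)\asymp\sqrt n\,e^{-(n-1)I}$, where $I$ is the divergence of the Bernoulli law with mean $a=(r_j-1)/(n-1)$ from that with mean $u$. In this range $I\asymp(a-u)^2$, so

$$c\sqrt n\,e^{-Cz_j^2}\le\beta_j(u)\le C\sqrt n\,e^{-cz_j^2}.\tag{A.1}$$

For the other ranks $z_j^2\ge cn$. Hoeffding's inequality gives $\beta_j(u)\le Cne^{-z_j^2}$, so the upper bound in (A.1) holds for every $j$.

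The $z_j$ lie in an arithmetic progression with step $\sqrt\kappa$, and $|z_j|\ge d(u)/\sqrt n$. The left side of (2.3) is therefore at most

$$C\sqrt n\,(1+\kappa^{-1/2})\,e^{-cd(u)^2/n}.$$

Since $\delta\sqrt n=\sqrt\kappa$, this is (2.3).

If $\kappa\le1$, at least $\kappa^{-1/2}$ of the $z_j$ lie in $[-1,1]$. If $\kappa>1$, one of them has $z_j^2\le\kappa$, and $\sqrt n\ge1/\delta$. In both cases (A.1) gives (2.4). ∎

**Proof of Lemma 2.** Let $X_j\ge0$ be functions of one sample, and let $X$ be their sum over all regular $j$. The sum of the $X_j$ over the kept pairs is a sum of independent nonnegative variables $X^{(a)}$, one for each sample. Each $j$ is kept $L$ times, and $X^{(a)}$ is at most the value of $X$ in sample $a$. Hence

$$\sum_aEX^{(a)}=L\,EX,\qquad\sum_aE(X^{(a)})^2\le L\,EX^2.\tag{A.2}$$

*The count $N_\nu$.* Take $X_j=1\{t_{j-1}\in I_\nu\}$, and let $Y$ be the number of observations in $I_\nu$. Always $X\le Y/k+1$. Also $X\ge Y/k-1$, unless more than $(1-\gamma)n$ observations lie below the right end of $\mathcal I$. That event has probability at most $e^{-cn}$. For large $C_0$ we get

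$$EX\ge\frac{\lambda\alpha h}{2\delta},\qquad EX^2\le C\Big(\frac{\alpha h}\delta\Big)^2.\tag{A.3}$$

A sum of independent nonnegative variables falls below half its mean $\mu$ with probability at most $\exp\{-\mu^2/(8s)\}$, where $s$ is the sum of their second moments [5]. So the first inequality of (2.6) fails with probability at most $e^{-cL}$.

We need a second bound when $L$ is small. At least $\lambda\alpha h/(4\delta)$ regular indices $j$ have $r_{j-1}/n$ in the middle third of $F(I_\nu)$. For each of them, Hoeffding's inequality gives

$$P(t_{j-1}\notin I_\nu)\le2e^{-c_\alpha nh^2}.$$

By Markov's inequality, more than half of the corresponding kept pairs miss $I_\nu$ with probability at most $4e^{-c_\alpha nh^2}$. This too bounds the probability that the first inequality of (2.6) fails.

Since $Lnh^{2m+1}\ge1$, we have $L\cdot nh^2\ge1/h$. So one of $L$ and $nh^2$ is at least $h^{-1/2}$, and the smaller of our two bounds is at most $C_\alpha h^{2m}$.

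*The sum $W_\nu$.* Each $Z_j$ is centered and independent of $t_1,\dots,t_{j-1}$, so the terms of $W_\nu$ are orthogonal. By (2.2) and (A.3),

$$EW_\nu^2\le CL\,\frac h\delta\,\sigma^2=\frac{CLh}n\le C(Lh)^2h^{2m}.$$

Chebyshev's inequality gives the second part of (2.6).

*The sum $T_\nu$.* Now let $X_j$ be the $j$th summand of $T_\nu$ in one sample, including the indicator of $t_{j-1}\in I_\nu$. At most one $X_j$ is nonzero, because a long pair ends beyond $I_\nu$. For that pair $\Delta_j>\lambda\alpha h\ge2\mu_j$, if $C_0$ is large. Thus $Z_j\ge\Delta_j/2\ge\lambda\alpha h/2$, and

$$X_j^2\le C_\alpha h^2(Z_j/h)^{2m+2}\,1\{t_{j-1}\in I_\nu\}.$$

Since $\sigma\le h$, it follows that

$$EX^2\le C_\alpha\,\frac h\delta\,h^2\Big(\frac\sigma h\Big)^{2m+2}\le\frac{C_\alpha h}n,$$

where $C_\alpha$ does not depend on $C_0$. As $nh\ge C_0$, (A.2) gives $ET_\nu\le\alpha^2Lh/2$ for large $C_0$. It also gives $\operatorname{Var}T_\nu\le C_\alpha Lh/n$. Chebyshev's inequality gives the last part of (2.6). ∎

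**Proof of Lemma 3.** We have

$$\beta_j'(u)=\beta_j(u)\,\frac{r_j-1-(n-1)u}{u(1-u)}.$$

So Lemma 1 gives $w\preceq1/\delta$, $1/w\preceq\delta$ and $|w'|\preceq\sqrt n/\delta$ on $[\gamma,1-\gamma]$. At $z=\Omega(u)$,

$$V'(z)=\frac1{(1-u)w},\qquad V''(z)=\frac1{(1-u)^2w^2}-\frac{w'}{(1-u)w^3}.$$

Hence $|V'|\preceq\delta$ on the whole line, and $V'$ has Lipschitz constant $\preceq\delta^2\sqrt n$.

Let $\eta=\hat G-G$. In one sample, $\#\{j:t_j\le y\}$ differs by at most 1 from $k^{-1}$ times a binomial variable. Therefore

$$\|\eta(y)\|_q\le C\,\frac{1+\sqrt n/k}{\sqrt M}\preceq\frac{\sqrt n}{k\sqrt M}.$$

Let $y\in\mathcal I'$ and $y\le y'\le y+h$. Let $X$ be the number of $t_j$ in $(y,y']$ in one sample. Then

$$P(X\ge1)\le EX=G(y')-G(y)\preceq h/\delta.$$

Given the first such $t_j$ and its rank, the number of later observations in $(y,y']$ is stochastically at most $\mathrm{Bin}(n,Ch)$. Since $nh\le k$, the conditional moments of $X$ are bounded. Thus $EX^q\preceq h/\delta$. As $Mh/\delta\ge1$, Rosenthal's inequality gives

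$$\|\eta(y')-\eta(y)\|_q\preceq\Big(\frac h{\delta M}\Big)^{1/2}.$$

Put $D=V(G+\eta)-V(G)=V\circ\hat G-\Theta$. The bounds on $V'$ give

$$|D(y')-D(y)|\preceq\delta\,|\eta(y')-\eta(y)|+\delta^2\sqrt n\,|\eta(y)|\,(G(y')-G(y)).$$

Consequently

$$\|D(y')-D(y)\|_q\preceq\Big(\frac{\delta h}M\Big)^{1/2}+\frac h{\sqrt M}\le2h\Big(\frac\delta{Mh}\Big)^{1/2}.\tag{A.4}$$

For $i=1,2$ we have $\int K^{(i)}=0$. Differentiating (2.8) therefore gives

$$e^{(i)}(y)=(-h)^{-i}\int K^{(i)}(z)\,[D(y+hz)-D(y)]\,dz+\int K(z)\,[\Theta^{(i)}(y+hz)-\Theta^{(i)}(y)]\,dz.$$

The first integral is bounded by (A.4) and Minkowski's inequality. The second is at most $Ch^{m+1-i}$ in absolute value, by Taylor's formula and the vanishing moments of $K$. ∎
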